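\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\se}{\mathrm{H}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\kl}{\mathrm{D}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}

\title{The information cost of approximate causal integration\\ for Lipschitz mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients of a cloud market can predict their costs without pooling their data, by treating their demands as independent given a public signal. This raises two questions: (1) how much the signal has to reveal, and (2) how it should be chosen.

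We answer both for $q$-valued demands and Lipschitz mechanisms (the influences of the clients sum to at most one), in the worst case over joint demand distributions. The least mutual information between demands and signal is governed by the logarithm of the number of linear aggregates needed to approximate the mechanism uniformly. Each quantity, plus one, bounds the other up to a factor $O(\gamma^{-2}\log q)$ when the error may grow from $\delta$ to $2\delta+\gamma$. The number of clients does not enter.
For each demand distribution, a single differentially private signal competes with the best worst-case guarantee of every Lipschitz mechanism at once, at an overhead of order $\gamma^{-2}$ that cannot be avoided. Randomized response does so too, with twice the error and a larger polynomial overhead.
We also obtain a converse in mean-field theory. For fixed $q$ and equal influences, the mean-field bound for a Lipschitz function holds asymptotically under all reference measures, temperatures and signs if and only if the function is uniformly close to one with a low-complexity gradient.
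\end{abstract}

\section{Introduction}

In a market for cloud resources, the cost to one client depends on what all the others buy. The provider knows the pricing mechanism and each client knows her own demand. Predicting the effect of a purchasing policy, however, takes the \emph{joint} distribution of the demands, and clients have good reasons to keep their data apart.

Geiger, Carata and Sch\"olkopf \cite{GCS} proposed a way around this. The stakeholders agree on a variable $C$, publish the conditionals $p(x_k|c)$ of their demands, and proceed as if the demands were independent given $C$. The Kullback--Leibler error of this \emph{approximate integration} is at most $\sum_k \se(X_k|C)$, and $C$ is meant to be picked so as to balance this quantity against privacy.

The bound leaves little room for a balance. Since $\sum_k\se(X_k|C)\ge \se(X|C)$, it is below one nat only if $C$ reveals all but one nat about the whole market. Geiger et al.\ observed in simulations that it can be far from the true error. So the question behind their proposal remained open: for which mechanisms are privacy and predictability compatible, and what is the price?

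\subsection{Contributions}

Our results concern finite-valued demands and Lipschitz mechanisms. Their benchmark is the best error that can be guaranteed for all joint distributions by signals of a given mutual information. These signals may be tailored to both the mechanism and the distribution.
\begin{itemize}
\item Theorem \ref{thm:char} characterizes the trade-off, up to factors that do not depend on the number of clients. Its main part is an inverse theorem. If $L$ nats always suffice for error $\delta$, then the mechanism is uniformly within $\delta+\gamma$ of a function of $\exp(O((L+1)\gamma^{-2}\log q))$ linear aggregates.
\item Theorem \ref{thm:univ} shows that the signal need not depend on the mechanism. One differentially private signal per distribution meets the benchmark of all mechanisms within $\gamma$, using $O((L+1)\gamma^{-2}\log q)$ nats. The dependence on $L$ and $\gamma$ is optimal (Proposition \ref{prop:sharp}).
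\item Theorem \ref{thm:rr} shows that the signal need not depend on the distribution either. Randomized response reaches error $2\delta+\gamma$ with $O((L+1)\gamma^{-4}q\log q)$ nats.
\item Theorem \ref{thm:mf} and Corollary \ref{cor:equiv} give a converse to the low-complexity criterion for mean-field approximation \cite{CD,Eldan18,Austin19,Augeri}. It assumes the mean-field bound for all reference measures, and yields low complexity after a uniformly small change of the function.
\end{itemize}
The results are information-theoretic. We make no claims about running time or about estimating the conditionals from data.

\subsection{Structure}

Section \ref{sec:back} fixes the setting and Section \ref{sec:two} states the two main theorems. Section \ref{sec:p1} applies them to the choice of the signal, and Section \ref{sec:p2} to mean-field approximation. We discuss related work in Section \ref{sec:rel} and conclude in Section \ref{sec:con}. The proofs are in the appendix.

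\section{Background}\label{sec:back}

\subsection{Approximate integration}

There are $K$ clients; the provider may be counted among them. Their demands form a vector $X=(X_1,\dots,X_K)$ in $\X=\{1,\dots,q\}^K$, $q\ge2$, with an arbitrary distribution $p$. Logarithms are natural, and
\[ \lambda:=\ln(q+1). \]
For a distribution $\mu$ on $\X$ we write $\mu(f)$ for the mean of $f$, $\mu_k$ for the $k$-th marginal, and $\mu^\otimes:=\mu_1\otimes\dots\otimes\mu_K$.

A \emph{signal} is a finite-valued variable $C$, given by a channel $p(c|x)$. Let $p^c$ be the distribution of $X$ given $C=c$. The approximation of \cite{GCS} replaces $p$ by
\[ \bar p:=\sum_c p(c)\,(p^c)^\otimes . \]
In \cite{GCS}, $C$ is an existing context variable, such as a weather forecast. Every such variable is a signal, so our lower bounds cover it. For the upper bounds we generate $C$ from the demands.

\subsection{Measures of disclosure}

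The \emph{leakage} of a signal is $\mi(X;C)$. The signal is \emph{$\varepsilon_k$-differentially private for client $k$} \cite{DMNS} if $p(c|x)\le e^{\varepsilon_k}p(c|x')$ whenever $x$ and $x'$ differ only in coordinate $k$. If this holds for all $k$, then $p(c|x)\le e^{\sum_k\varepsilon_k}p(c)$, and so
\begin{equation}\label{eq:group}
p^c\le e^{\sum_k\varepsilon_k}\,p,\qquad \mi(X;C)\le\sum_k\varepsilon_k .
\end{equation}

\subsection{Lipschitz mechanisms}

Fix weights $w_k>0$ with $\sum_kw_k=1$. We call $f:\X\to\mathbb R$ \emph{Lipschitz} if
\[ |f(x)-f(x')|\le\sum_k w_k\,1[x_k\ne x'_k]. \]
One may think of $f$ as an expected cost. Equal weights $w_k=1/K$ describe a large market, and unequal weights allow for a few dominant stakeholders. Every function is Lipschitz after rescaling, so the assumption amounts to measuring errors in units of the total influence.

For a nonempty family $\F$ of Lipschitz functions, the \emph{error} of a signal is $\sup_{f\in\F}|p(f)-\bar p(f)|$. The trade-off between privacy and predictability is the function
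\begin{equation}\label{eq:e}
e_\F(L):=\sup_p\ \inf_{C:\ \mi(X;C)\le L}\ \sup_{f\in\F}|p(f)-\bar p(f)| .
\end{equation}
We write $e_f$ if $\F=\{f\}$.

\begin{example}[Policies]
In the causal model of \cite{GCS}, client $k$ buys $Y_k$ according to a policy $\pi_k(y_k|x_k)$, and the outcome $Z$ follows a mechanism $p(z|y)$. Suppose that changing $y_k$ moves $p(\cdot|y)$ by at most $w_k$ in total variation. Then the functions $x\mapsto p(Z\in E\,|\,x;\pi)$ are Lipschitz, for all events $E$ and policy profiles $\pi$. For the family of these functions, the error is
\[ \sup_\pi \tv\big(p(Z|\pi),\bar p(Z|\pi)\big). \]
So the results below cover the whole post-interventional distribution of $Z$, under all policies at once.
\end{example}

\section{Two theorems on approximate integration}\label{sec:two}

\subsection{Aggregates determine the trade-off}

An \emph{aggregate} is a function $a(x)=\sum_kw_ka_k(x_k)$ in which each $a_k$ takes values in $[0,1]$. An example is the total load on one resource. We call $g$ \emph{$N$-aggregative} if $g=\Phi(a^1,\dots,a^N)$ for aggregates $a^i$ and a function $\Phi:\mathbb R^N\to\mathbb R$ that is $1$-Lipschitz in the maximum norm. For $A\ge0$ let
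\[ \alpha_f(A):=\inf\big\{\|f-g\|_\infty:\ g\text{ is $N$-aggregative},\ \ln N\le A\big\},\qquad \alpha_\F:=\sup_{f\in\F}\alpha_f . \]
This quantity involves neither distributions nor signals.

\begin{theorem}\label{thm:char}
Let $\F$ be a family of Lipschitz functions. Then
\begin{align}
\alpha_\F(A)&\le e_\F(L)+6\sqrt{\lambda(L+1)/A} &&(A>0,\ L\ge0),\label{eq:inv}\\
e_\F(L)&\le 2\alpha_\F(A)+3\sqrt{\lambda(A+1)/L} &&(A\ge0,\ L>0).\label{eq:dir}
\end{align}
\end{theorem}

To read this in terms of costs, let $L^*(\delta):=\inf\{L:e_\F(L)\le\delta\}$ and $A^*(\delta):=\inf\{A:\alpha_\F(A)\le\delta\}$. Then, for all $\delta\ge0$ and $\gamma>0$,
\[
A^*(\delta+\gamma)\le\frac{36\lambda}{\gamma^2}\big(L^*(\delta)+1\big),\qquad
L^*(2\delta+\gamma)\le\frac{9\lambda}{\gamma^2}\big(A^*(\delta)+1\big).
\]

The main content is \eqref{eq:inv}. Its hypothesis only asks that two \emph{means} be close, with a new signal for each distribution. Its conclusion is a fixed list of aggregates that describes $f$ at \emph{every} demand vector. We prove the theorem in Sections \ref{app:stable} to \ref{app:inv}, using a decomposition of distributions on pairs of demand vectors and the minimax theorem.

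\subsection{One signal for all mechanisms}

Let $\tilde X_k$ be a noisy copy of $X_k$: with probability $\frac12$ it equals $X_k$, and otherwise it is uniform. Given a budget $B>0$, consider the objective
\begin{equation}\label{eq:obj}
\mi(X;C)+\frac B\lambda\sum_kw_k\,\se(\tilde X_k|C).
\end{equation}
No mechanism appears in it.

\begin{theorem}\label{thm:univ}
For every $p$ and $B>0$ there is a signal that minimizes \eqref{eq:obj} and has the following properties.
\begin{enumerate}
\item[(a)] It is $Bw_k$-differentially private for each client $k$. In particular, its leakage is at most $B$.
\item[(b)] For every value $c$, every Lipschitz $f$ and all $L,A\ge0$,
\[
\E\Big[\big|f(X)-(p^c)^\otimes(f)\big|\ \Big|\ C=c\Big]\le
\min\left\{e_f(L)+\sqrt{\frac{2\lambda(L+1)}B},\ \ 2\alpha_f(A)+3\sqrt{\frac{\lambda(A+1)}B}\right\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:univ}. The signal delivers more than the benchmark \eqref{eq:e} asks for. It is differentially private, and it predicts the realized value $f(X)$ as well as the mean. Since (b) holds for each $c$, the policies may be chosen after $C$ has been announced.

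\begin{remark}
Objective \eqref{eq:obj} is a smoothed form of the balance suggested in \cite{GCS}. Theorem \ref{thm:univ} justifies that suggestion, although the conditional entropies may stay large at the minimum. The proof uses a different property: a few more nats can hardly reduce them further.
\end{remark}

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Let $q=2$ and $w_k=1/K$.
\begin{enumerate}
\item[(a)] The coefficient $1$ of $e_\F$ in \eqref{eq:inv} and the coefficient $2$ of $\alpha_\F$ in \eqref{eq:dir} cannot be lowered, whatever constants are placed in front of the square roots.
\item[(b)] Let $N\ge16$, $B\ge\ln N$ and $\xi>0$. There are $K$, $p$ and Lipschitz functions $f_1,\dots,f_r$, with $r\le6B/\ln N$, such that $e_{f_j}(\ln N)\le\xi$ for all $j$, while every signal of leakage at most $B$ has error at least
\[ \tfrac1{17}\sqrt{\ln N/B}-\xi \]
on the average of the $f_j$, and hence on some $f_j$. The average is $rN$-aggregative.
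\end{enumerate}
\end{proposition}

The proof is in Section \ref{app:sharp}. By (b), the square roots in Theorem \ref{thm:univ} and in \eqref{eq:dir} have the right order. (For the bounds involving $A$, take $B\le N$ and $A=3\ln N$.) We do not know whether the square root in \eqref{eq:inv} is optimal.

\section{Problem 1 -- choosing the shared variable -- and our approach}\label{sec:p1}

\subsection{Problem statement}

The clients want a signal under which approximate integration is accurate, at nearly the least disclosure. They may or may not have a trusted curator. Afterwards, each of them has to decide on a policy.

\subsection{Outline of our approach}

\subsubsection{Step 1A: generating the signal}

\emph{Given:} the weights and a privacy budget.

\emph{Procedure:} If there is a curator who knows $p$ and receives the demands, the curator announces the signal of Theorem \ref{thm:univ}.

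Otherwise the clients use \emph{randomized response} \cite{Warner} with a parameter $n\ge1$. Independently of the others, client $k$ announces $X_k$ with probability $\eta_k:=\min\{1,\sqrt{nw_k}\}$, and a uniform value otherwise. The signal is the vector of announcements. For $\eta_k<1$, the announcement of client $k$ is differentially private with parameter $\ln(1+q\eta_k/(1-\eta_k))$.

\begin{theorem}\label{thm:rr}
For every $p$, randomized response has leakage at most $(q-1)n$. For every Lipschitz $f$ and all $L,A\ge0$,
\[
\E\big|f(X)-(p^C)^\otimes(f)\big|\le
\min\left\{2e_f(L)+12\Big(\frac{\lambda(L+1)}n\Big)^{1/4},\ \ 2\alpha_f(A)+3\sqrt{\frac{A+1}{2n}}\right\}.
\]
\end{theorem}

The proof, in Section \ref{app:rr}, passes through the inverse theorem \eqref{eq:inv}.

\subsubsection{Step 1B: prediction and decision}

\emph{Given:} the value $c$, the conditionals $p(x_k|c)$, finite sets of products, and costs $u_k(x_k,y)\in[0,1]$. We assume that changing the purchase $y_l$ of another client changes $u_k$ by at most $w_l$.

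\emph{Procedure:} The clients follow a Bayes--Nash equilibrium $\pi^c$ of the game in which the demands have the product distribution $(p^c)^\otimes$.

Strategic behavior was left aside in \cite{GCS}. With a curator, it can be handled as follows. Let $\F$ consist of the expected costs of each client, for each fixed own demand and purchase and each policy profile of the others, viewed as functions of the others' demands.

\begin{proposition}\label{prop:game}
Use the signal of Theorem \ref{thm:univ}, and put $\delta:=e_\F(L)+\sqrt{2\lambda(L+1)/B}$ for any $L\ge0$. Suppose all clients report truthfully and follow $\pi^C$. Then client $k$ can lower her ex ante expected cost under $p$ by at most $Bw_k+2q\delta$ through any combination of misreporting and changing her policy.
\end{proposition}

The proof is in Section \ref{app:game}.

\subsection{Application to toy scenarios}

Let $w_k=1/K$, and let demands be low ($0$) or high ($1$).

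\begin{example}[Bottleneck pricing]
Each client uses a known amount of each of $N$ resources, depending on her demand. The price is the largest average load. This function is $N$-aggregative. By Theorem \ref{thm:univ}, error $\gamma$ can be reached with $\varepsilon=O(\ln(2N)/(\gamma^2K))$, however the demands are correlated.
\end{example}

\begin{example}[Separate pools]
The clients are divided into $M\le K/4$ pools of equal size. Let $\ell_j$ be the fraction of high demands in pool $j$, and let $f=\frac1M\sum_j(\ell_j-\frac12)_+$ be the average overload. Since $f$ is a maximum over sets of pools, it is $2^M$-aggregative, and $O(M/\gamma^2)$ nats suffice.

This order in $M$ is necessary. Let the members of each pool follow a common fair coin, independently across pools. Then $p(f)=\frac14$ and $p^\otimes(f)\le\frac14\sqrt{M/K}\le\frac18$. By \eqref{eq:pools} in the appendix, error $\frac1{16}$ requires at least $M/128$ nats. So a large market can be predicted privately if its pools are large, and cannot if their size stays bounded.
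\end{example}

\subsection{Discussion}

Fix $q$ and $\gamma$, let the weights be equal, and let $L=L^*(\delta)$ satisfy $1\le L\ll K$. By \eqref{eq:group}, a curator who guarantees error $\delta$ needs $\varepsilon\ge L/K$. By Theorem \ref{thm:univ}, $\varepsilon=O(L/K)$ suffices for error $\delta+\gamma$.

If instead each client independently sends an $\varepsilon$-private message, the leakage is at most $K(e^\varepsilon-1)^2$, as one sees by bounding each client's divergence from a fixed input by the $\chi^2$-divergence. Error $\delta$ then needs $\varepsilon=\Omega(\sqrt{L/K})$. By Theorem \ref{thm:rr}, $\varepsilon=O(\sqrt{L/K})$ suffices for error $2\delta+\gamma$. Up to these changes in accuracy, a trusted curator squares the privacy parameter, for every Lipschitz mechanism in this range.

\section{Problem 2 -- the reach of mean-field approximation -- and our approach}\label{sec:p2}

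\subsection{Problem statement}

Mean-field approximation also replaces a distribution by the product of its marginals. For a reference distribution $\nu$ on $\X$ and $\beta>0$, it estimates $\ln\nu(e^{\beta f})$ by
\begin{equation}\label{eq:mf}
\max_\rho\ \big[\beta\rho^\otimes(f)-\kl(\rho\|\nu)\big].
\end{equation}
If $\nu$ is a product, one may restrict to products $\rho$ and obtains the usual naive mean-field formula. In general, minimizing $\kl(\rho\|\nu)$ for given marginals gives the Cram\'er transform of $\nu$. So \eqref{eq:mf} is the variational formula of Augeri \cite[Theorem 1.1]{Augeri} for the multilinear extension of $\beta f$.

Following Austin \cite{Austin19}, the \emph{gradient} of $g$ at $z\in\X$ is the function
\[ \nabla g(z):\ x\mapsto\sum_k\big[g(z^{k\to x_k})-g(z^{k\to1})\big], \]
where $z^{k\to b}$ is $z$ with its $k$-th entry replaced by $b$. Let $\cov_\gamma(\nabla g)$ be the least number of gradients such that every gradient is within $\gamma$ of one of them in $\|\cdot\|_\infty$.

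A line of work started by Chatterjee and Dembo \cite{CD,Eldan18,Austin19} shows that \eqref{eq:mf} is approximately an upper bound when the set of gradients is small in this or a similar sense. Augeri proves this for arbitrary $\nu$. We ask whether there are other Lipschitz functions for which the bound holds in that generality.

\subsection{A converse}

Define the worst-case gap
\[
\Gamma_f(\beta):=\frac1\beta\ \sup_{\nu,\ s=\pm1}\Big\{\ln\nu(e^{s\beta f})-\max_\rho\big[s\beta\rho^\otimes(f)-\kl(\rho\|\nu)\big]\Big\}.
\]
Point masses $\nu$ show that $\Gamma_f\ge0$.

\begin{theorem}\label{thm:mf}
For every Lipschitz $f$, all $\beta,A>0$ and all $L\ge0$,
\[
\Gamma_f(\beta)\le e_f(L)+\frac L\beta,\qquad
\alpha_f(A)\le\Gamma_f(\beta)+\frac{4\lambda\beta}A+4\sqrt{\frac\lambda A}.
\]
\end{theorem}

For large $K$, the two problems thus single out the same class of functions.

\begin{corollary}\label{cor:equiv}
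Fix $q$. For each $K$, let $f_K$ be Lipschitz with weights $1/K$. The following are equivalent as $K\to\infty$.
\begin{enumerate}
\item[(i)] $e_{f_K}(L_K)\to0$ for some $L_K=o(K)$.
\item[(ii)] For some $\varepsilon_K\to0$, every $p$ has a signal that is $\varepsilon_K$-differentially private for all clients and has error $o(1)$, uniformly in $p$.
\item[(iii)] Randomized response with some $n_K=o(K)$ has error $o(1)$, uniformly in $p$.
\item[(iv)] $\alpha_{f_K}(A_K)\to0$ for some $A_K=o(K)$.
\item[(v)] $\Gamma_{f_K}(\beta K)\to0$ for every $\beta>0$.
\item[(vi)] There are Lipschitz $g_K$ with $\|f_K-g_K\|_\infty\to0$ and $\ln\cov_\gamma(\nabla g_K)=o(K)$ for every $\gamma>0$.
\end{enumerate}
\end{corollary}

Both are proved in Section \ref{app:mf}. Condition (v) ranges over all reference distributions. We do not claim a converse from product references alone.

\section{Related work}\label{sec:rel}

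Regarding Section \ref{sec:two}, the approximation $\bar p$ and the trade-off problem are due to Geiger et al.\ \cite{GCS}. The least leakage that makes the demands exactly conditionally independent is Wyner's common information \cite{Wyner}, and Austin \cite{Austin20} studies a version in transport distance. These are properties of a distribution, whereas $e_f$ is a property of a mechanism.

The pinning lemma \cite{Montanari,RT} and the decomposition of Eldan \cite{Eldan20} split any distribution, at a small information cost, into components with weak correlations. El Alaoui and Montanari \cite{EM} interpret both as noisy observations, and randomized response is another channel of this kind. That $N$ aggregates can be released privately at a cost logarithmic in $N$ goes back to Blum, Ligett and Roth \cite{BLR}. Our upper bounds in terms of $\alpha_f$ are close in spirit to these results. To our knowledge, the inverse theorem \eqref{eq:inv} and the comparisons with $e_f$ in Theorems \ref{thm:univ} and \ref{thm:rr} are new.

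The closest inverse theorem we know is that of Blais and Yoshida \cite{BY}. They show that a property testable from a constant number of samples is essentially determined by a constant number of densities. Their hypothesis concerns a specific channel and an arbitrary estimator, while ours concerns arbitrary channels and the product estimator. For $s$ samples their Lemma 3 uses a number of densities doubly exponential in $s$, whereas Corollary \ref{cor:equiv} relies on $\ln N$ being linear in the leakage.

Several ingredients of our proofs are borrowed. Objective \eqref{eq:obj} is a smoothed Gray--Wyner \cite{GW} or rate-distortion objective. The exponential form of its minimizer is classical \cite{Blahut}, and its link to the exponential mechanism \cite{MT} was noted by Mir \cite{Mir}. Minimizing a penalized entropy so that further conditioning changes little is the idea of Tao's proof of the regularity lemma \cite{Tao}. The stability property we extract is a total-variation relative of entropic independence \cite{AJKPV}. Passing from privacy to a small random representation recalls Beimel, Nissim and Stemmer \cite{BNS}.

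Regarding Section \ref{sec:p1}, the use of privacy for approximate truthfulness is due to McSherry and Talwar \cite{MT}. Private mediators for large and aggregative games are constructed in \cite{KPRU,CKRW}. The latter work assumes the kind of aggregative structure that Theorem \ref{thm:char} derives.

Regarding Section \ref{sec:p2}, the results of \cite{CD,Eldan18,Austin19,Augeri} are sufficient conditions, and the implication from (vi) to (v) is essentially Augeri's. Her Theorem 1.5 assumes that the increments of $f$ are bounded by a supremum of linear functions from a small set. Inequality \eqref{eq:incr} below derives such a bound, with an additive slack.

\section{Conclusions}\label{sec:con}

For Lipschitz mechanisms, approximate integration can be accurate at low leakage under all demand distributions exactly when the mechanism is close to a function of few aggregates, in the quantitative sense of Theorem \ref{thm:char}. When this holds, generic signals come within a polynomial factor of the least leakage. A provider who wants prices to be privately predictable should therefore limit the number of aggregates on which they depend.

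Three questions remain. The first is the optimal dependence on the accuracy in \eqref{eq:inv} and Theorem \ref{thm:rr}. The second concerns mechanisms with hard thresholds, whose total influence is too large for our bounds to be informative. The third concerns approximate differential privacy, for which \eqref{eq:group} fails and our lower bounds do not apply.

\appendix
\section{Appendix}

Let $d(\mu,\rho):=\sum_kw_k\tv(\mu_k,\rho_k)$. We use four standard facts.

\begin{enumerate}
\item[(F1)] For Lipschitz $f$ we have $|\mu^\otimes(f)-\rho^\otimes(f)|\le d(\mu,\rho)$, by coupling each coordinate optimally.
\item[(F2)] An aggregate $a$ is Lipschitz and satisfies $\mu(a)=\mu^\otimes(a)$. With $a_k(b)=1[\mu_k(b)>\rho_k(b)]$ we get $\mu(a)-\rho(a)=d(\mu,\rho)$.
\item[(F3)] Suppose each of $S_1,\dots,S_N$ is a sum of independent centered terms, lying in intervals whose squared lengths sum to at most $v$. Then $\E\max_iS_i\le\sqrt{v\ln(N)/2}$, by Hoeffding's lemma.
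\item[(F4)] Suppose that aggregates $a^1,\dots,a^N$ satisfy
\begin{equation}\label{eq:incr}
f(x)-f(x')\le\max_i\,[a^i(x)-a^i(x')]+2\theta\qquad\text{for all }x,x'.
\end{equation}
Then $\alpha_f(\ln N)\le\theta$. This is McShane's extension argument. The function $\Phi(u):=\theta+\min_{x'}\{f(x')+\max_i[u_i-a^i(x')]\}$ is $1$-Lipschitz in the maximum norm. At $u=(a^i(x))_i$ it is at most $f(x)+\theta$, by taking $x'=x$, and at least $f(x)-\theta$, by \eqref{eq:incr}.
\end{enumerate}

\subsection{Decomposition into stable distributions}\label{app:stable}

For $t>0$, call $\mu$ \emph{$t$-stable} if
\[ \kl(\rho\|\mu)\ge t\sum_kw_k\tv(\rho_k,\mu_k)^2\qquad\text{for all distributions }\rho. \]
By Jensen's inequality, this implies $\kl(\rho\|\mu)\ge t\,d(\rho,\mu)^2$.

\begin{lemma}\label{lem:dec}
For every $p$ and $t>0$, objective \eqref{eq:obj} with $B=2\lambda t$ has a minimizer that is $2\lambda tw_k$-differentially private for each $k$ and whose posteriors $p^c$ are all $t$-stable. In particular, $p^c\le e^{2\lambda t}p$.
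\end{lemma}

\begin{proof}
For a distribution $r$ on $\{1,\dots,q\}$, let $\tilde r$ be the average of $r$ and the uniform distribution. The objective equals
\[ J=\sum_cp(c)\,\varphi(p^c),\qquad\varphi(\mu):=\kl(\mu\|p)+2t\sum_kw_k\se(\tilde\mu_k). \]
Signals correspond to finite decompositions $p=\sum_cp(c)p^c$. The function $\varphi$ is continuous on the simplex of distributions on the support of $p$. Hence the convex hull of its graph is compact, and the lowest point of this hull above $p$ gives a minimizer. We discard values with $p(c)=0$.

\emph{Stability.} Let $\mu=p^c$ and $\rho\ll\mu$. For small $s>0$ we can write $\mu=s\rho+(1-s)\sigma$ with a distribution $\sigma$, and $\kl(\sigma\|\mu)=O(s^2)$. Splitting the value $c$ in this way changes $J$ by $p(c)$ times
\[
s\kl(\rho\|\mu)+(1-s)\kl(\sigma\|\mu)-2t\sum_kw_k\big[s\kl(\tilde\rho_k\|\tilde\mu_k)+(1-s)\kl(\tilde\sigma_k\|\tilde\mu_k)\big].
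\]
By minimality this is nonnegative. Divide by $s$, let $s\to0$, and apply Pinsker's inequality:
\[
\kl(\rho\|\mu)\ge2t\sum_kw_k\kl(\tilde\rho_k\|\tilde\mu_k)\ge4t\sum_kw_k\tv(\tilde\rho_k,\tilde\mu_k)^2=t\sum_kw_k\tv(\rho_k,\mu_k)^2 .
\]

\emph{Privacy.} Keep the $p(c)$ and $p^c$ of the minimizer fixed, and put
\[ \ell(x,c):=-t\sum_kw_k\Big[\ln\tilde p^c_k(x_k)+\frac1q\sum_b\ln\tilde p^c_k(b)\Big]. \]
For a channel $Q$ with the same range, let
\[ J'(Q):=\sum_{x,c}p(x)Q(c|x)\Big[\ln\frac{Q(c|x)}{p(c)}+\ell(x,c)\Big]. \]
The first term is at least the leakage of $Q$. The second is $2t\sum_kw_k\E[-\ln\tilde p^C_k(\tilde X_k)]$, which is at least $2t\sum_kw_k\se(\tilde X_k|C)$, both computed under $Q$. So $J'(Q)\ge J(Q)$, with equality at our minimizer. The minimizer therefore also minimizes $J'$. By the Gibbs variational principle,
\[ p(c|x)=\frac{p(c)e^{-\ell(x,c)}}{\sum_{c'}p(c')e^{-\ell(x,c')}} \]
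on the support of $p$. Outside the support we define the channel by the same formula.

The values of $\tilde p^c_k$ lie in $[\frac1{2q},\frac{q+1}{2q}]$. Hence changing $x_k$ changes $\ell(x,c)$ by at most $\lambda tw_k$, and $\ln p(c|x)$ by at most $2\lambda tw_k$. The last claim follows from \eqref{eq:group}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:univ} and of inequality \eqref{eq:dir}}\label{app:univ}

\begin{lemma}\label{lem:prop}
Let $\mu$ be $t$-stable, let $f$ be Lipschitz, and let $L,A\ge0$.
\begin{enumerate}
\item[(a)] Every signal for $X\sim\mu$ satisfies $\E\,d(\mu^C,\mu)\le\sqrt{\mi(X;C)/t}$.
\item[(b)] Any $N$ aggregates satisfy $\mu(\max_i|a^i-\mu(a^i)|)\le\sqrt{\ln(2N)/t}$.
\item[(c)] $\mu^\otimes$ is $t$-stable.
\item[(d)] $|\mu(f)-\mu^\otimes(f)|\le e_f(L)+\sqrt{L/t}$.
\item[(e)] $\mu(|f-\mu^\otimes(f)|)\le e_f(L)+\sqrt{(L+\ln2)/t}$.
\item[(f)] $\mu(|f-\mu^\otimes(f)|)\le2\alpha_f(A)+2\sqrt{(A+\ln2)/t}$.
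\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\mi(X;C)=\E\,\kl(\mu^C\|\mu)\ge t\,\E\,d(\mu^C,\mu)^2$. Apply Jensen's inequality.

(b) Let $C=(i,s)$ be an index and a sign that maximize $s\,(a^i(X)-\mu(a^i))$. Its leakage is at most $\ln(2N)$. Conditioning on $C$, the left side equals $\E[s\,(\mu^C(a^i)-\mu(a^i))]\le\E\,d(\mu^C,\mu)$. Apply (a).

(c) Let $\rho\ll\mu^\otimes$. The distribution $\mu(x)\rho_k(x_k)/\mu_k(x_k)$ has $k$-th marginal $\rho_k$, and its divergence from $\mu$ is $\kl(\rho_k\|\mu_k)$. By stability, $\kl(\rho_k\|\mu_k)\ge tw_k\tv(\rho_k,\mu_k)^2$. Sum over $k$ and use $\kl(\rho\|\mu^\otimes)\ge\sum_k\kl(\rho_k\|\mu_k)$.

(d) Let $\xi>0$. By definition of $e_f$, there is a signal for $\mu$ of leakage at most $L$ with $|\mu(f)-\bar\mu(f)|\le e_f(L)+\xi$. By (F1) and (a), $|\bar\mu(f)-\mu^\otimes(f)|\le\sqrt{L/t}$. Let $\xi\to0$.

(e) Put $m:=\mu^\otimes(f)$ and $S:=1[f(X)>m]$. Then $\mu(|f-m|)=\E|\mu^S(f)-m|$. For each value $s$ of positive probability, choose a signal $C_s$ for $\mu^s$ with leakage at most $L$ and error at most $e_f(L)+\xi$. The combined signal $C=(S,C_S)$ has leakage at most $\ln2+L$ under $\mu$. By (F1),
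\[ \E|\mu^S(f)-m|\le e_f(L)+\xi+\E\big|(\mu^C)^\otimes(f)-m\big|\le e_f(L)+\xi+\E\,d(\mu^C,\mu). \]
Apply (a) and let $\xi\to0$.

(f) Let $g=\Phi(a^1,\dots,a^N)$ with $\ln N\le A$, and put $m:=\Phi(\mu(a^1),\dots,\mu(a^N))$. By (b), (c) and (F2), both $\mu(|g-m|)$ and $\mu^\otimes(|g-m|)$ are at most $\sqrt{\ln(2N)/t}$. Hence $\mu(|g-\mu^\otimes(g)|)\le2\sqrt{\ln(2N)/t}$. Replacing $g$ by $f$ adds at most $2\|f-g\|_\infty$.
\end{proof}

Theorem \ref{thm:univ} follows from Lemma \ref{lem:dec} with $t=B/(2\lambda)$ and Lemma \ref{lem:prop}(e,f), applied to each posterior. For \eqref{eq:dir}, take $B=L$ and average over $c$. The same signal serves all $f\in\F$. \qed

\subsection{Generalized version and proof of inequality \eqref{eq:inv}}\label{app:inv}

Let $\omega_f(t)$ be the supremum of $|\mu(f)-\mu^\otimes(f)|$ over all $t$-stable $\mu$.

\begin{lemma}\label{lem:inv}
For every Lipschitz $f$ and $t>0$,
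\[ \alpha_f(16\lambda t)\le\omega_f(t)+1/\sqrt t . \]
\end{lemma}

\begin{proof}
Write $\omega:=\omega_f(t)$ and $\theta:=\omega+1/\sqrt t$. Let $\mathcal A$ be the finite set of aggregates whose components $a_k$ take values in $\{0,1\}$. For $a\in\mathcal A$ put
\[ h_a(x,x'):=\big(a(x)-a(x')-f(x)+f(x')+2\theta\big)_+ . \]
By (F4), it suffices to find $N\le e^{16\lambda t}$ aggregates such that, at every pair $(x,x')$, one of the corresponding $h_a$ is positive.

\emph{Step 1: one aggregate for each distribution of pairs.}
Let $P$ be any distribution on $\X\times\X$. Apply Lemma \ref{lem:dec} to these $2K$ coordinates, with weights $w_k/2$ and parameter $2t$. Any posterior is a $2t$-stable distribution $Q\le e^{4\lambda t}P$. Let $\mu$ and $\mu'$ be the distributions of $x$ and $x'$ under $Q$.

Both are $t$-stable. Indeed, for $\rho\ll\mu$, the distribution $Q(x,x')\rho(x)/\mu(x)$ has first marginal $\rho$ and divergence $\kl(\rho\|\mu)$ from $Q$. So $\kl(\rho\|\mu)\ge2t\sum_k\frac{w_k}2\tv(\rho_k,\mu_k)^2$. The same argument applies to $\mu'$.

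By (F2), choose $a\in\mathcal A$ with $\mu(a)-\mu'(a)=d(\mu,\mu')$. Then, by (F1),
\[ \mu(f)-\mu'(f)\le\mu^\otimes(f)-(\mu')^\otimes(f)+2\omega\le\mu(a)-\mu'(a)+2\omega . \]
Hence $Q(h_a)\ge2\theta-2\omega=2/\sqrt t$. Since $h_a\ge0$, we obtain
\[ P(h_a)\ge\kappa:=2e^{-4\lambda t}/\sqrt t . \]

\emph{Step 2: one distribution of aggregates for all pairs.}
The sets $\mathcal A$ and $\X\times\X$ are finite. By the minimax theorem, there is a distribution $\tau$ on $\mathcal A$ such that
\[ \E_{a\sim\tau}\,h_a(x,x')\ge\kappa\qquad\text{for all }x,x' . \]

\emph{Step 3: sampling.}
Draw $a^1,\dots,a^N$ independently from $\tau$. A union bound over pairs would make $N$ depend on $K$, so we use Rademacher averages. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. The contraction inequality states that $\E\sup_{u\in U}\sum_i\sigma_i\psi(u_i)\le\E\sup_{u\in U}\sum_i\sigma_iu_i$ for finite $U\subset\mathbb R^N$ and $1$-Lipschitz $\psi$ \cite[Lemma 26.9]{SB}. By symmetrization \cite[Lemma 26.2]{SB} and contraction with $\psi(u)=(u+2\theta)_+$,
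\begin{align*}
R&:=\E\max_{x,x'}\Big[\E_{a\sim\tau}h_a(x,x')-\frac1N\sum_ih_{a^i}(x,x')\Big]\\
&\le\frac2N\,\E\max_{x,x'}\sum_i\sigma_i\big[a^i(x)-a^i(x')-f(x)+f(x')\big].
\end{align*}
Aggregates are additive, so the maximum over $x$ of the first term splits over the clients. By (F3),
\[ \E\max_x\sum_i\sigma_ia^i(x)=\sum_kw_k\,\E\max_b\sum_i\sigma_i\big(a^i_k(b)-\tfrac12\big)\le\sqrt{N\ln(q)/2}. \]
The term $-a^i(x')$ obeys the same bound. Since $|f(x)-f(x')|\le1$, the terms in $f$ contribute at most $\E|\sum_i\sigma_i|\le\sqrt N$. As $\lambda>\max\{1,\ln q\}$,
\[ R\le\frac{2(\sqrt{2\ln q}+1)}{\sqrt N}<5\sqrt{\frac\lambda N}. \]
Take $N:=\lceil25\lambda/\kappa^2\rceil$. Then $R<\kappa$, so some sample has $\sum_ih_{a^i}(x,x')>0$ at all pairs. Finally,
\[ N\le1+\tfrac{25}4\lambda t\,e^{8\lambda t}\le\big(1+\tfrac{25}4\lambda t\big)e^{8\lambda t}\le e^{16\lambda t}.\qedhere \]
\end{proof}

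To prove \eqref{eq:inv}, let $t=A/(16\lambda)$. Lemma \ref{lem:prop}(d) gives $\omega_f(t)\le e_f(L)+\sqrt{L/t}$. Hence, for each $f\in\F$,
\[ \alpha_f(A)\le e_f(L)+4(\sqrt L+1)\sqrt{\lambda/A}\le e_\F(L)+6\sqrt{\lambda(L+1)/A}. \]
This completes the proof of Theorem \ref{thm:char}. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

(a) Divide $K=Mb$ clients into $M$ pools of size $b$. Under $\mu$, the members of each pool follow a common fair coin, independently across pools. Any $\rho\ll\mu$ is a distribution of these $M$ coins. Its divergence from $\mu$ is at least the sum of the divergences of the single coins, so Pinsker's inequality shows that $\mu$ is $2M$-stable. By (F1) and Lemma \ref{lem:prop}(a), every Lipschitz $f$ satisfies
\begin{equation}\label{eq:pools}
e_f(L)\ge|\mu(f)-\mu^\otimes(f)|-\sqrt{L/(2M)} .
\end{equation}

Let $f$ be the number of unanimous pools divided by $K$. It is Lipschitz, and a constant approximation gives $\alpha_f(0)\le\frac1{2b}$. Moreover, $\mu(f)-\mu^\otimes(f)=(1-2^{1-b})/b$. Letting first $M$, then $L$, and then $b$ tend to infinity shows that the coefficient $2$ in \eqref{eq:dir} is needed.

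Now let $b=2$. The probability that two bits agree differs from its value under independence by twice their covariance, hence by at most $\frac12$. So $e_f(0)\le\frac14$. Let $\mu'$ be obtained from $\mu$ by flipping one member of each pool. It is $2M$-stable and has the same marginals as $\mu$, while $\mu(f)-\mu'(f)=\frac12$. By Lemma \ref{lem:prop}(b), every $N$-aggregative $g$ has $|\mu(g)-\mu'(g)|\le2\sqrt{\ln(2N)/(2M)}$. Therefore $\alpha_f(A)\ge\frac14-\sqrt{(A+1)/(2M)}$. Letting first $M$ and then $A$ tend to infinity shows that the coefficient $1$ in \eqref{eq:inv} is needed.

(b) Let $r$ be the least odd integer with $r\ge4B/\ln N$, so that $r\le6B/\ln N$. Write demands as $\pm1$. Give each client $k$ a label $s^k\in\{\pm1\}^{r\times N}$, using all labels equally often, and take $K$ so large that $\sqrt{\ln(N)/(2K)}\le\xi$. Put
\[ a^{ji}(x):=\frac1K\sum_k1[x_k=s^k_{ji}],\qquad f_j:=\max_{i\le N}a^{ji},\qquad f:=\frac1r\sum_jf_j . \]
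Then $f$ is $rN$-aggregative. By (F3), every $\rho$ satisfies
\begin{equation}\label{eq:max}
\max_i\rho(a^{ji})\le\rho^\otimes(f_j)\le\max_i\rho(a^{ji})+\xi .
\end{equation}
If the signal is an index $i$ attaining $f_j(X)$, then $\max_ip^c(a^{ji})=p^c(f_j)$ for each $c$. Hence $e_{f_j}(\ln N)\le\xi$.

To define $p$, draw $T_1,\dots,T_r$ independently and uniformly from $\{1,\dots,N\}$, and let $X_k:=\operatorname{sign}\sum_js^k_{jT_j}$. Then
\[ a^{ji}(X)=\tfrac12+\tfrac\zeta2\,1[i=T_j],\qquad\zeta:=\E|S|/r, \]
where $S$ is a sum of $r$ independent uniform signs. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{r/3}$, so $\zeta\ge1/\sqrt{3r}$.

Let $C$ have leakage at most $B$. Since the $T_j$ are independent, $\sum_j\mi(T_j;C)\le B$. By Fano's inequality,
\[ \frac1r\sum_j\E\max_ip(T_j=i\,|\,C)\le\frac{B/r+\ln2}{\ln N}\le\frac12 . \]
So \eqref{eq:max} gives $\bar p(f)\le\frac12+\frac\zeta4+\xi$, whereas $p(f)=\frac12+\frac\zeta2$. The error is at least $\frac\zeta4-\xi\ge\frac1{17}\sqrt{\ln N/B}-\xi$. \qed

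\subsection{Proof of Theorem \ref{thm:rr}}\label{app:rr}

Write $C=(C_1,\dots,C_K)$. Given $X_k$, the $\chi^2$-divergence of $C_k$ from the uniform distribution is $(q-1)\eta_k^2$. The leakage is at most the expected Kullback--Leibler divergence of $p(\cdot|X)$ from the uniform distribution on $\X$, hence at most $(q-1)\sum_k\eta_k^2\le(q-1)n$.

Let $g=\Phi(\mathbf a)$, where $\mathbf a=(a^1,\dots,a^N)$ and $\ln N\le A$. Put $s:=\sqrt{\ln(2N)/(2n)}$ and
\[ \hat a^i(C):=\sum_k\frac{w_k}{\eta_k}\Big[a^i_k(C_k)-\frac{1-\eta_k}q\sum_ba^i_k(b)\Big]. \]
Given $X$, this is a sum of independent terms with total mean $a^i(X)$. Only the terms with $\eta_k<1$ are random, and for these $\sum_kw_k^2/\eta_k^2\le1/n$. By (F3),
\[ \E\|\mathbf a(X)-\hat{\mathbf a}(C)\|_\infty\le s . \]
Conditioning on $C$ and using Jensen's inequality, we also get $\E\|p^C(\mathbf a)-\hat{\mathbf a}(C)\|_\infty\le s$.

Given $C$, draw $\bar X$ from $(p^C)^\otimes$, independently of $X$. The coordinates with $\eta_k=1$ are determined by $C$. The others have $w_k<1/n$, so their squared weights sum to at most $1/n$. By (F3) again, $\E\|\mathbf a(\bar X)-p^C(\mathbf a)\|_\infty\le s$. Adding the three estimates gives $\E|g(X)-g(\bar X)|\le3s$, and therefore
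\[ \E\big|f(X)-(p^C)^\otimes(f)\big|\le2\|f-g\|_\infty+3s . \]
This proves the bound in terms of $\alpha_f$.

For the other bound, take $A=4\sqrt{\lambda(L+1)n}\ge4$ and insert \eqref{eq:inv}. The result is at most
\[ 2e_f(L)+12\sqrt{\lambda(L+1)/A}+3\sqrt{A/n}=2e_f(L)+12\big(\lambda(L+1)/n\big)^{1/4}. \]
\qed

\subsection{Proof of Proposition \ref{prop:game}}\label{app:game}

Consider any deviation of client $k$. Modify the experiment so that the curator uses her true demand in place of her report. Given the demands and the report, this changes the distribution of $C$ by at most $1-e^{-Bw_k}\le Bw_k$ in total variation. So it changes her expected cost by at most $Bw_k$. In the modified experiment her report is merely private randomness, and for each $c$ her behavior is a policy $\pi'_k(y|b)$.

Fix $c$. Let $f_{by}\in\F$ be her cost for own demand $b$ and purchase $y$ when the others follow $\pi^c$. Her expected costs in the true game and in the independent game are
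\[ \sum_{b,y}\pi'_k(y|b)\,p^c\big(1[x_k=b]\,f_{by}\big)\qquad\text{and}\qquad\sum_{b,y}\pi'_k(y|b)\,p^c_k(b)\,(p^c)^\otimes(f_{by}). \]
By Theorem \ref{thm:univ}(b), they differ by at most $q\delta$. The same holds for $\pi^c_k$, which minimizes the second expression. So $\pi'_k$ gains at most $2q\delta$ in the first. Average over $c$. \qed

\subsection{Proofs of Theorem \ref{thm:mf} and Corollary \ref{cor:equiv}}\label{app:mf}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
All quantities involved are unchanged when $f$ is replaced by $-f$, so it suffices to treat one sign in each estimate.

Given $\nu$, let $p\propto e^{\beta f}\nu$, so that $\ln\nu(e^{\beta f})=\beta p(f)-\kl(p\|\nu)$. Choose a signal for $p$ with leakage at most $L$ and error at most $e_f(L)+\xi$. Since $\E\,\kl(p^C\|\nu)=\kl(p\|\nu)+\mi(X;C)$,
\[ \ln\nu(e^{\beta f})\le\E\big[\beta(p^C)^\otimes(f)-\kl(p^C\|\nu)\big]+\beta(e_f(L)+\xi)+L . \]
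Letting $\xi\to0$ gives the first inequality.

For the second, use a $t$-stable $\mu$ as the reference distribution. By Jensen's inequality, (F1) and stability,
\begin{align*}
\beta\mu(f)\le\ln\mu(e^{\beta f})&\le\beta\Gamma_f(\beta)+\beta\mu^\otimes(f)+\max_\rho\big[\beta d(\rho,\mu)-t\,d(\rho,\mu)^2\big]\\
&\le\beta\Gamma_f(\beta)+\beta\mu^\otimes(f)+\beta^2/(4t).
\end{align*}
Thus $\omega_f(t)\le\Gamma_f(\beta)+\beta/(4t)$. Apply Lemma \ref{lem:inv} with $t=A/(16\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equiv}]
\emph{(i) to (iv).} Statement (i) implies (iv) by \eqref{eq:inv} with $A_K=\sqrt{K(L_K+1)}$. Statement (iv) implies (iii) by Theorem \ref{thm:rr} with $n_K=\sqrt{K(A_K+1)}$. Statement (iii) implies (ii) because $\eta_k\to0$, and (ii) implies (i) by \eqref{eq:group}.

\emph{(v).} By Theorem \ref{thm:mf}, (i) implies (v). Conversely, (v) gives $\limsup_K\alpha_{f_K}(\kappa K)\le4\lambda\beta/\kappa$ for all $\beta,\kappa>0$. So $\alpha_{f_K}(\kappa K)\to0$ for each $\kappa$, and letting $\kappa\to0$ slowly with $K$ gives (iv).

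\emph{(vi) implies (iv).} Let $g$ be Lipschitz and fix $x,x'$. For $s\in[0,1]$, let $W^s$ have independent entries, equal to $x_k$ with probability $s$ and to $x'_k$ otherwise. Then
\[ \frac d{ds}\,\E\,g(W^s)=\E\big[\nabla g(W^s)(x)-\nabla g(W^s)(x')\big]. \]
Each gradient of $g$ is an aggregate plus a constant. Integrating over $s$ and passing to a $\gamma$-net of gradients gives \eqref{eq:incr} for $g$ with $\theta=\gamma$. By (F4), $\alpha_g(\ln\cov_\gamma(\nabla g))\le\gamma$. Apply this to $g_K$ and let $\gamma\to0$ slowly.

\emph{(iv) implies (vi).} We suppress the index $K$. Let $g=\Phi(\mathbf a)$, $\mathbf a=(a^1,\dots,a^N)$, satisfy $\ln N=o(K)$ and $\|f-g\|_\infty=o(1)$. By doubling $N$, we may assume that the list contains $1-a$ together with each $a$. Then $\Delta(x,x'):=\max_i[a^i(x)-a^i(x')]$ is a pseudometric, and $|g(x)-g(x')|\le\Delta(x,x')$. We approximate $g$ by a short min-max formula and then smooth that formula.

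Choose $\theta\to0$ so slowly that $t:=16\ln(2N)/\theta^2=o(K)$. Let $x^1,\dots,x^M$ be a maximal set of points with pairwise $\Delta$-distances greater than $\theta$. Lemma \ref{lem:dec}, applied to the uniform distribution on these points, gives a $t$-stable $\mu$ on them with all masses at most $e^{2\lambda t}/M$. By Lemma \ref{lem:prop}(b) and Markov's inequality, $\|\mathbf a(x)-\mu(\mathbf a)\|_\infty\le\theta/2$ has $\mu$-probability at least $\frac12$. At most one $x^j$ satisfies this condition. Hence $M\le2e^{2\lambda t}=e^{o(K)}$.

For $u\in\mathbb R^N$ put $v_{ji}(u):=g(x^j)+u_i-a^i(x^j)$. By maximality, $\min_j\max_iv_{ji}(\mathbf a(x))$ lies in $[g(x),g(x)+2\theta]$. Let $T:=\sqrt{K\ln(2NM)}=o(K)$ and
\[ \Psi(u):=-\frac1T\ln\sum_j\Big(\sum_ie^{Tv_{ji}(u)}\Big)^{-1},\qquad h:=\Psi(\mathbf a). \]
The function $\Psi$ differs from $\min_j\max_iv_{ji}$ by at most $\ln(NM)/T=o(1)$. So $\|f-h\|_\infty=o(1)$.

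The partial derivatives are $\partial_i\Psi=\sum_jP_jP_{i|j}$, with probabilities $P_j\propto(\sum_ie^{Tv_{ji}})^{-1}$ and $P_{i|j}\propto e^{Tv_{ji}}$. They form a probability vector, so $h$ is Lipschitz. When $u$ moves by at most $1/K$ in the maximum norm, each $P_j$ and $P_{i|j}$ changes by a factor of at most $e^{2T/K}$. The vector $(\partial_i\Psi)_i$ then moves by at most $e^{4T/K}-1=o(1)$ in $\ell_1$. The mean value theorem, applied to each of the $K$ differences in $\nabla h(z)$, gives
\[ \Big\|\nabla h(z)-\sum_i\partial_i\Psi(\mathbf a(z))\,\mathring a^i\Big\|_\infty\le e^{4T/K}-1,\qquad\mathring a^i:=a^i-a^i(1,\dots,1). \]

It remains to cover the convex hull of the $\mathring a^i$, for which we use Maurey's sampling argument. Given a convex combination, draw $r$ indices independently according to its weights and average the corresponding $\mathring a^i$. Applying (F3) to each client separately, the expected distance to the combination in $\|\cdot\|_\infty$ is at most $\sqrt{2\ln(2q)/r}$. Choose $r=r(\gamma,q)$ so that this is at most $\gamma/4$. For large $K$, the gradients of $h$ then lie in $N^r$ balls of radius $\gamma/2$. Thus $\ln\cov_\gamma(\nabla h)\le r\ln N=o(K)$.
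\end{proof}

\end{document}
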